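\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\St}{\Pi^{\mathrm{St}}_n}
\newcommand{\He}{\Pi^{\mathrm{He}}_n}
\newcommand{\We}{\Pi^{\mathrm{We}}_n}

\begin{document}

\title[Highly symmetric POVMs for any number of qutrits]{Highly symmetric POVMs for any number of qutrits and their informational power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all pure states of minimal Shannon entropy for three infinite families
of highly symmetric POVMs generated by the Clifford group of $n$ qutrits. For
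the POVM made of all stabilizer states (the random Clifford measurement) the
minimizers are the states of the Hesse SIC-POVM encoded in a stabilizer code
with one logical qutrit. For the POVM made of these encoded states the
minimizers are the stabilizer states. Both have informational power
$\ln(3/2)+\ln 3\sum_{k=2}^{n}(3^k+1)^{-1}$. For the third family, an orbit of
the odd Weil representation of $\mathrm{Sp}(2n,3)$, the minimizers are exactly
the states constituting the POVM, which gives a counterpart of Lieb's theorem on
the Wehrl entropy for a series of finite groups. We also obtain the optimal
entropic uncertainty relation for the set of all qutrit stabilizer bases and the
accessible information of a random qutrit stabilizer state. The proof combines
the Hermite interpolation with a recursion in $n$, controlled by a cubic
invariant of the Clifford group. \\

Keywords: POVM, entropy, Clifford group, Weil representation, Hermite interpolation

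MSC: 81P15, 81R05, 94A17, 94A40, 20C33
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A rank-$1$ positive-operator valued measure (POVM) with many outcomes gives
random results whatever the input state is. The least possible Shannon entropy
of these results, and the states that attain it, describe how well the
measurement can be predicted. For an irreducibly covariant POVM the same problem
determines the \textsl{informational power} of the measurement, that is, the
classical capacity of the associated quantum-classical channel
\cite{Arn11,Ore11,Hol12}. If the POVM is a union of bases, it amounts to finding
the optimal entropic uncertainty relation for these bases \cite{WehWin10}.

S\l omczy\'nski and Szymusiak \cite{SloSzy16} singled out the class of
\textsl{highly symmetric} POVMs, for which an exact solution can be hoped for,
and solved the problem for all of them in dimension two. Solutions are also
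known for the Hesse SIC-POVM \cite{Szy14} and four mutually unbiased bases (MUBs)
\cite{San95,Arn14} in dimension three, and for the Hoggar lines in dimension
eight \cite{SzySlo16}. In these three cases the informational power attains the
bound $\ln(2d/(d+1))$, valid for every complex projective $2$-design in
$\mathbb{C}^d$ \cite{Arn14}. Bounds from higher moments were derived for
$t$-designs by Dall'Arno \cite{Arn15} and for multiqubit stabilizer bases by
Kueng, Zhu and Gross \cite{KZG16}.

Two questions arise from \cite{SloSzy16}. The first is whether the problem can be
solved for natural highly symmetric POVMs of unbounded dimension. The second
concerns the continuous counterpart of the problem. Coherent states minimize the
Wehrl entropy for the harmonic oscillator \cite{Lie78} and for spin
\cite{LieSol14}, and Zhang has recently extended this to compact connected
semisimple Lie groups, see the account in \cite{Reu26}. Nicola \cite{Nic24}
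treated the Weyl--Heisenberg orbit of a single stabilizer state. For finite
groups, however, the states constituting a POVM need not be its minimizers, and
this discrepancy was left in \cite{SloSzy16} for further study.

In the present paper we address both questions for the Clifford group of $n$
qutrits, where $n$ is arbitrary. We consider three highly symmetric POVMs. The
first consists of all stabilizer states and describes the measurement in a random
Clifford basis. The second consists of the \textsl{encoded Hesse states}, i.e.,
the states of the Hesse SIC-POVM encoded in a stabilizer code with one logical
qutrit. The third consists of the encoded Hesse states of odd parity, which are
the coherent states of the odd Weil representation of $\mathrm{Sp}(2n,3)$, in
dimension $(3^n-1)/2$. We prove that, \textit{among pure states, the entropy of
each of the first two POVMs is minimal if and only if the input state belongs to
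the other one, and their common informational power is}
\begin{equation}\label{Wn}
W_n:=\ln\frac32+\ln3\sum_{k=2}^{n}\frac1{3^k+1}
\end{equation}
(Theorems \ref{main} and \ref{dual}). Moreover, \textit{the entropy of the third
POVM is minimal if and only if the input state belongs to this POVM itself}
(Theorem \ref{weil}). Thus the analogue of Lieb's theorem fails for qutrit
stabilizer states, by an amount $\frac14\ln\frac{27}{16}$ that does not depend on
$n$, but the true minimizers reveal a series of finite group representations for
which it holds.

For $n=1$ the first two statements are the results of \cite{San95,Arn14,Szy14}.
For $n\ge2$ they seem to be new, and $W_n$ lies strictly below the $2$-design
bound. The third statement is trivial for $n=1$. For $n=2$ it concerns the forty
Witting lines in $\mathbb{C}^4$, and the value we obtain agrees with the
$3$-design bound of \cite{Arn15}.

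The proof goes as follows. The overlaps of a minimizer with the elements of the
POVM take $n+1$ values, so a direct use of the interpolation method of
\cite{SloSzy16} would require invariant polynomials of growing degree. Instead,
we perform the measurement in stages: a random Pauli operator is measured first,
and then the remaining $n-1$ qutrits. This decomposition is well known, and Li
and Liu \cite{LiLiu26} applied it to the Fisher information of multiqubit
Clifford measurements. For qutrits it does not give the answer by itself, because
a Pauli measurement can turn a minimizer into a stabilizer state, which is not a
minimizer. We therefore prove a stronger inequality, with a correction
proportional to the cubic invariant $T$ of the Clifford group. This invariant,
known from \cite{GNW21,ZMY24,FanLua26}, equals $0$ on the encoded Hesse states
and $1$ on the stabilizer states. The crucial point is that any information
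gained in the first stage in excess of the stabilizer value is paid for by an
increase of the mean value of $T$. We derive this from seven sum rules valid for
all pure states and from a Hermite interpolation of fixed degree. A related
monotonicity property, for stabilizer entropies of qubits, was proved by Leone
and Bittel \cite{LeoBit24}.

The paper is organized as follows. In Sec.~\ref{Orbits} we define the three POVMs
and check that they are highly symmetric. Sec.~\ref{Entropy} contains the
recursion for the relative entropy. In Sec.~\ref{Cubic} we study the cubic
invariant and its behaviour under Pauli measurements, and in Sec.~\ref{Global} we
find the global minima. Finally, Sec.~\ref{Power} gives the consequences for
informational power, uncertainty relations and accessible information.

\section{Stabilizer states and highly symmetric POVMs}\label{Orbits}

The facts about the stabilizer formalism recalled here can be found in
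\cite{Got99,Gro06}. Let $d:=3^n$ and $\omega:=e^{2\pi i/3}$, and let
$\mathcal{H}_n=(\mathbb{C}^3)^{\otimes n}$ have the basis $|y\rangle$,
$y\in\F_3^n$. Pure states are represented by unit vectors. For $u=(x,\xi)$ in the
phase space $V:=\F_3^n\times\F_3^n$ the \textsl{Pauli operator} $D_u$ is given by
$D_u|y\rangle:=\omega^{\xi\cdot(y-x)}|y+x\rangle$. With the symplectic form
$[(x,\xi),(x',\xi')]:=x\cdot\xi'-\xi\cdot x'$ we have $D_u^*=D_{-u}$, $D_u^3=I$
and
\begin{equation}\label{weyl}
D_uD_w=\omega^{[u,w]}D_{u+w},\quad D_wD_uD_{-w}=\omega^{[u,w]}D_u,\quad
D_{-w}D_uD_{-w}=D_{u+w}.
\end{equation}
For a function $f$ on $V$ we write
\[
\int f=\int_u f(u):=\frac1d\sum_{u\in V}f(u),\qquad
\E f:=\frac1{d^2-1}\sum_{u\ne0}f(u).
\]
Note that $\int1=d$. Let $\psi$ be a pure state, $\rho:=|\psi\rangle\langle\psi|$
and $z_u:=\langle\psi|D_u|\psi\rangle$. As the Pauli operators form an orthogonal
basis,
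\begin{equation}\label{expand}
\int\bar z_uD_u=\rho,\qquad\int|z_u|^2=1,\qquad\int D_u=P,
\end{equation}
where $P|y\rangle:=|-y\rangle$ is the \textsl{parity}, and $\int D_u\otimes D_{-u}$
is the swap operator. From (\ref{weyl}) and (\ref{expand}) we get
\begin{equation}\label{pure}
\int_u\omega^{[u,w]}|z_u|^2=|z_w|^2,\qquad\int_u\bar z_uz_{u+w}=\bar z_w^2,
\end{equation}
since the left-hand sides are the expectation values of $D_w\rho D_{-w}$ and
$D_{-w}\rho D_{-w}$ in $\psi$.

The \textsl{Clifford group} $\mathcal{C}_n$ consists of the unitaries that permute
the Pauli operators up to phase factors. We regard its elements modulo phase.
Those commuting with $P$ form a subgroup $\mathcal{W}_n\simeq\mathrm{Sp}(2n,3)$,
acting by $D_u\mapsto D_{gu}$ for symplectic $g$; this is the \textsl{Weil
representation}. Every element of $\mathcal{C}_n$ is uniquely of the form $UD_w$
with $U\in\mathcal{W}_n$, $w\in V$. By Witt's theorem, any $j$ independent
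commuting Pauli operators, with prescribed eigenvalues, can be carried by
$\mathcal{C}_n$ to the standard diagonal ones on the last $j$ qutrits, with
eigenvalues $1$.

Put $0_n:=|0\rangle^{\otimes n}$, and let
\[
\varphi:=\frac{|1\rangle-|2\rangle}{\sqrt2},\qquad\varphi_n:=\varphi\otimes0_{n-1}.
\]
The vector $\varphi$, called the \textsl{strange state} \cite{Vei14}, spans the
odd subspace of $\mathcal{H}_1$. Its Clifford orbit is the Hesse SIC-POVM, i.e.,
the nine projections $(I-D_wPD_{-w})/2$. We shall study the following sets of
pure states:
\begin{itemize}
\item the \textsl{stabilizer states} $\mathcal{C}_n0_n$ in $\mathcal{H}_n$;
\item the \textsl{encoded Hesse states} $\mathcal{C}_n\varphi_n$ in $\mathcal{H}_n$;
\item the \textsl{Weil coherent states} $\mathcal{W}_n\varphi_n$ in
$\mathcal{H}_n^-:=\ker(P+I)$, $\dim\mathcal{H}_n^-=(d-1)/2$.
\end{itemize}
Each of them constitutes a normalized rank-$1$ POVM. For the first two this
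follows from the irreducibility of the Pauli operators, and for the third it will
be seen in Sec.~\ref{WeilSec}. We denote these POVMs by $\St$, $\He$ and $\We$.
The Weil coherent states include all the vectors
$\varphi^y:=(|y\rangle-|-y\rangle)/\sqrt2$, $y\neq0$, because $\mathcal{W}_n$
contains the permutations of the basis induced by $\mathrm{GL}(n,3)$.

Following \cite{SloSzy16}, a finite set $S$ of pure states is \textsl{highly
symmetric} if its group $G$ of unitary-antiunitary symmetries is transitive on
$S$, and the stabilizer $G_\sigma$ of $\sigma\in S$ is not properly contained in
the stabilizer of any pure state.

\begin{proposition}
The POVMs $\St$, $\He$ and $\We$ are highly symmetric.
\end{proposition}

\begin{proof}
The stabilizers of all points of $S$ have the same finite index, so it is enough
to show that each pure state fixed by $G_\sigma$ lies in $S$. The state $0_n$ is
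fixed by the diagonal Pauli operators, whose common eigenvectors are the basis
vectors. The state $\varphi_n$ is fixed by the diagonal Pauli operators on the
last $n-1$ qutrits and by $\mathcal{W}_1\otimes I$. Their common eigenvectors are
$\varphi\otimes|y\rangle$, since no even vector in $\mathcal{H}_1$ is an
eigenvector of both $\mathrm{diag}(1,\omega,\omega)$ and the Fourier matrix.
Finally, $\varphi_n$ is fixed by the operators
$|y\rangle\mapsto\omega^{Q(y)}|y\rangle$ from $\mathcal{W}_n$, where $Q$ is a
quadratic form. As quadratic forms separate the pairs $\pm y$, their common
eigenvectors in $\mathcal{H}_n^-$ are the $\varphi^y$.
\end{proof}

\section{Entropy and relative entropy of measurement}\label{Entropy}

\subsection{Definition}
Let $\eta(x):=-x\ln x$ for $x>0$ and $\eta(0):=0$. For a normalized rank-$1$ POVM
$\Pi=(\Pi_j)_{j=1}^k$, the \textsl{entropy of measurement} is
$H(\rho,\Pi):=\sum_j\eta(\tr\rho\Pi_j)$, and the \textsl{relative entropy of
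measurement} is $\Ht(\rho,\Pi):=\ln k-H(\rho,\Pi)$. The latter is convex in
$\rho$, so it attains its maximum on pure states. The informational power $W(\Pi)$
is the maximal mutual information between an ensemble of input states and the
outcomes. It satisfies $W(\Pi)\le\max\Ht(\cdot,\Pi)$, with equality if some
mixture of maximizers is the maximally mixed state \cite[Sec.~6.2]{SloSzy16}.

If $\Pi$ is the Clifford orbit of a pure state $\tau$, we write $\Ht(\psi,\tau)$
for $\Ht(\psi,\Pi)$. Then
\begin{equation}\label{orbit}
\Ht(\psi,\tau)=-\frac1{|\mathcal{C}_n|}\sum_{U\in\mathcal{C}_n}
\eta\big(d\,|\langle U\tau|\psi\rangle|^2\big)=\Ht(\tau,\psi).
\end{equation}
For $n=0$ we put $\mathcal{H}_0:=\mathbb{C}$, so that $\Ht=0$.

\subsection{Pauli measurements}
Given a pure state $\psi$ and $u\in V$, write $\psi=\psi_0+\psi_1+\psi_2$, where
$D_u\psi_a=\omega^a\psi_a$ for $a\in\F_3$, and put $p_a:=\|\psi_a\|^2$. We usually
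suppress the dependence on $u$. For $u=0$ we have $p=(1,0,0)$, and always
$z_u=\sum_a\omega^ap_a$. Let $e_2$ and $e_3$ be the elementary symmetric
polynomials in $p_0,p_1,p_2$. We shall use the following functions of $p$:
\begin{align*}
q&:=|z_u|^2=1-3e_2,\\
c&:=\re z_u^3=1-\tfrac92e_2+\tfrac{27}2e_3,\\
\mu&:=\tfrac83(q-c)=4(e_2-9e_3),\\
J&:=\textstyle\sum_{a<b}p_ap_b(p_a-p_b)^2=e_2+3e_3-4e_2^2=\tfrac29(q+c-2q^2),\\
Z&:=\textstyle\sum_ap_a(1-p_a)(3p_a-1)^2(2p_a-1)^2,\\
\delta&:=\ln3-\textstyle\sum_a\eta(p_a).
\end{align*}
Clearly, $J,Z\ge0$. Moreover, $J=0$ if and only if $p$ is a permutation of one of
the three \textsl{flat} distributions $(1,0,0)$, $(\frac12,\frac12,0)$,
$(\frac13,\frac13,\frac13)$. We also put $t_a:=(p_{a+1}-p_{a-1})^2$ and
\begin{equation}\label{mk}
m_a:=3p_a-1=2\re(\bar z_u\omega^a),\qquad
k_a:=2\re(z_u^2\omega^a)=m_a^2-2q=2q-3t_a.
\end{equation}
Then $\sum m_a=\sum k_a=0$, $\sum t_a=2q$, $\sum m_a^2=6q$, $\sum m_a^3=6c$ and
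$\sum m_a^4=18q^2$.

If $u\ne0$ and $p_a>0$, a Clifford unitary carries $\psi_a/\sqrt{p_a}$ to
$\psi_{u,a}\otimes|0\rangle$, where the state $\psi_{u,a}\in\mathcal{H}_{n-1}$ is
determined up to the action of $\mathcal{C}_{n-1}$. If $\psi$ is a stabilizer
state, so is $\psi_{u,a}$. Terms with $p_a=0$ are omitted from the sums below.

\begin{lemma}\label{chain}
For $n\ge1$ and pure states $\psi\in\mathcal{H}_n$, $\tau\in\mathcal{H}_{n-1}$,
\begin{equation}\label{rec}
\Ht(\psi,\tau\otimes|0\rangle)=\E\Big(\delta+\sum_ap_a\Ht(\psi_{u,a},\tau)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Replace $U$ in (\ref{orbit}) by $U(U'\otimes I)$ and average first over
$U'\in\mathcal{C}_{n-1}$. The projection $U(I\otimes|0\rangle\langle0|)U^*$ is the
spectral projection of some $D_u$ for some eigenvalue $\omega^a$. The argument of
$\eta$ equals $3p_aX$, where $X=3^{n-1}|\langle U'\tau|\psi_{u,a}\rangle|^2$ has
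mean $1$. Since $\eta(xy)=x\eta(y)+y\eta(x)$, the average over $U'$ gives
$3p_a\ln(3p_a)+3p_a\Ht(\psi_{u,a},\tau)$. For uniformly distributed $U$ all the
spectral projections with $u\ne0$ are equally likely, and (\ref{rec}) follows.
\end{proof}

For a stabilizer state, $\delta=\ln3$ at $d-1$ non-zero points of $V$ and
$\delta=0$ at the others, so $\E\delta=\ln3/(d+1)$. Further,
$\Ht(0_1,\varphi)=\ln\frac32$, because $|0\rangle$ is orthogonal to three Hesse
states and has equal overlaps with the other six. By induction, Lemma \ref{chain}
and (\ref{orbit}) give
\begin{equation}\label{values}
\Ht(0_n,0_n)=h_n:=\ln3\sum_{k=1}^n\frac1{3^k+1},\qquad
\Ht(0_n,\varphi_n)=\Ht(\varphi_n,0_n)=W_n.
\end{equation}
Observe that $W_n=h_n+r$, where
\[
r:=\tfrac34\ln3-\ln2=\tfrac14\ln\tfrac{27}{16}=0.130812\ldots
\]

\section{The cubic invariant}\label{Cubic}

\subsection{Definition}
By (\ref{weyl}), $u\mapsto D_u^{\otimes3}$ is a unitary representation of $V$.
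Hence $\Omega:=\int D_u^{\otimes3}$ is $d$ times the orthogonal projection onto
its fixed vectors. These are the combinations of the vectors
$\sum_y|y,y+h,y-h\rangle$, $h\in\F_3^n$, which are invariant under cyclic
permutations of the three factors. Therefore the trilinear map
\[
\Lambda(f_1,f_2,f_3):=\Omega^{1/2}(f_1\otimes f_2\otimes f_3)
\]
is cyclically symmetric. From the Cauchy--Schwarz inequality and (\ref{expand}),
\begin{equation}\label{norm}
\|\Lambda(f_1,f_2,f_3)\|^2=\int\prod_{j=1}^3\langle f_j|D_u|f_j\rangle
\le\|f_1\|^2\|f_2\|^2\|f_3\|^2.
\end{equation}
For a pure state $\psi$ we put $\lambda:=\Lambda(\psi,\psi,\psi)$ and define the
\textsl{cubic invariant}
\[
T=T(\psi):=\|\lambda\|^2=\int z_u^3=\int c.
\]
The following properties are known, see \cite{GNW21,ZMY24,FanLua26}, and are
immediate from the above. The function $T$ is Clifford invariant,
$T(\psi\otimes|0\rangle)=T(\psi)$, and $0\le T\le1$. As $\int q=1$, we have $T=1$
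if and only if $\psi$ is an eigenvector of $d$ Pauli operators, that is, a
stabilizer state. For one qutrit,
\begin{equation}\label{hesse}
T(a_0|0\rangle+a_1|1\rangle+a_2|2\rangle)=|a_0^3+a_1^3+a_2^3|^2+18|a_0a_1a_2|^2,
\end{equation}
which vanishes exactly on the nine Hesse states.

\subsection{Sum rules}
Fix $\psi$. For $u\in V$ define
\[
v_a:=\Lambda(\psi_a,\psi_a,\psi_a),\quad v:=v_0+v_1+v_2,\quad
b_\pm:=\Lambda(\psi_0,\psi_{\pm1},\psi_{\mp1}).
\]
Since $\Omega D_u^{\otimes3}=\Omega$, the vector
$\Lambda(\psi_{a_1},\psi_{a_2},\psi_{a_3})$ vanishes unless $a_1+a_2+a_3=0$. By
cyclic symmetry,
\begin{equation}\label{lambda}
\lambda=v+3b_++3b_-,\qquad
\lambda_u:=\Lambda(D_u\psi,\psi,\psi)=\sum_a\omega^av_a,\qquad
\lambda_{-u}=\sum_a\omega^{-a}v_a.
\end{equation}
The unitary $Y_u:=I\otimes D_u\otimes D_{-u}$ commutes with $\Omega$. It fixes
each $v_a$ and multiplies $b_\pm$ by $\omega^{\mp1}$. Hence, for
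$\beta:=9\|b_+\|^2+9\|b_-\|^2$,
\begin{equation}\label{beta}
T=\|v\|^2+\beta,\qquad\re\langle\lambda|Y_u\lambda\rangle=T-\tfrac32\beta,\qquad
\beta\le18e_3,
\end{equation}
where the inequality follows from (\ref{norm}). Finally, put
\[
F_a:=\|v_a\|^2,\quad G_a:=\re\langle v_{a+1}|v_{a-1}\rangle,\quad
S_a^+:=F_a+2G_a,\quad S_a^-:=F_a-G_a.
\]

\begin{proposition}\label{rules}
For every pure state $\psi$,
\begin{align*}
&\mathrm{(a)}\ \ \int\sum_aS_a^+=\frac{d+2}3\,T,
&&\mathrm{(d)}\ \ \int\sum_aS_a^-=1,\\
&\mathrm{(b)}\ \ \int q\sum_aS_a^+=T-\int q\beta,
&&\mathrm{(e)}\ \ \int q\sum_aS_a^-=\int qc,\\
&\mathrm{(c)}\ \ \int\sum_am_aS_a^+=2\int q^2,
&&\mathrm{(f)}\ \ \int\sum_am_aS_a^-=2T,\\
&&&\mathrm{(g)}\ \ \int\sum_ak_aS_a^-=2T-3\int q\beta.
\end{align*}
\end{proposition}

\begin{proof}
Put $\Psi:=\psi^{\otimes3}$.

(a), (b) We have $\sum_aS_a^+=\|v\|^2=T-\beta$, which gives (b). The operator
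$\int Y_u$ swaps two factors, so $\int\langle\lambda|Y_u\lambda\rangle=
\langle\Psi|\Omega\Psi\rangle=T$. By (\ref{beta}), $\int\beta=\frac23(d-1)T$, and
(a) follows.

(c) From (\ref{lambda}),
$\langle\lambda_u|\lambda_{-u}\rangle=\sum_a\omega^aS_a^+$, and so
$\sum_am_aS_a^+=2\re(\bar z_u\langle\lambda_u|\lambda_{-u}\rangle)$. On the other
hand, the definition of $\Omega$ and (\ref{weyl}) give
$\langle\lambda_u|\lambda_{-u}\rangle=\int_wz_{u+w}z_w^2$. It remains to apply the
second formula in (\ref{pure}).

(d), (e) We have $\|\lambda_u\|^2+\|\lambda_{-u}\|^2=2\sum_aS_a^-$ and, by
(\ref{weyl}), $\|\lambda_u\|^2=\int_w\omega^{[u,w]}z_w^3$. Summation over $u$
gives (d). Summation with the weight $|z_u|^2$ and the first formula in
(\ref{pure}) give (e).

(f) If $\ell_a$ are real and $\sum\ell_a=0$, then
\begin{equation}\label{ell}
\re\Big\langle\lambda\Big|\sum_a\ell_av_a\Big\rangle
=\re\Big\langle v\Big|\sum_a\ell_av_a\Big\rangle=\sum_a\ell_aS_a^-.
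\end{equation}
Now $\sum_am_av_a=\bar z_u\lambda_u+\bar z_{-u}\lambda_{-u}$, and
$\int\bar z_u\lambda_u=\lambda$ by (\ref{expand}).

(g) We have $\sum_ak_av_a=z_u^2\lambda_u+z_{-u}^2\lambda_{-u}$. Let
$\chi:=\int z_u^2D_u\psi$, so that
$\langle f|\chi\rangle=\langle f\otimes\psi\otimes\psi|\Omega\Psi\rangle$ for all
$f$. Then
\[
\int z_u^2\langle\lambda|\lambda_u\rangle
=\langle\Omega\Psi|\chi\otimes\psi\otimes\psi\rangle=\|\chi\|^2
=\langle\Psi|\Omega(I\otimes\rho\otimes\rho)\Omega|\Psi\rangle.
\]
Expand both copies of $\rho$ by (\ref{expand}). By (\ref{weyl}), the operator
$\Omega(I\otimes D_u\otimes D_w)\Omega$ vanishes unless $w=-u$, and then it equals
$d\,\Omega Y_u$. Hence
$\|\chi\|^2=\int q\langle\lambda|Y_u\lambda\rangle=T-\frac32\int q\beta$, and (g)
follows from (\ref{ell}).
\end{proof}

\subsection{Behaviour under Pauli measurements}
Let $T_a:=T(\psi_a/\sqrt{p_a})$ if $p_a>0$, and $T_a:=0$ otherwise. Then
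$F_a=p_a^3T_a$ and $0\le T_a\le1$, and $T_a=T(\psi_{u,a})$ if $u\ne0$, $p_a>0$.
The mean value of the invariant after the measurement of $D_u$ is
\[
M:=\sum_ap_aT_a.
\]
For $u=0$ we have $M=T$. The next estimate is the heart of the paper.

\begin{proposition}\label{growth}
For every pure state $\psi$,
\[
\int(M-T)\ \ge\ \int\big(\mu-5J-48qe_3-\tfrac34Z\big).
\]
\end{proposition}

\begin{proof}
\textsl{Step 1: a combination of the sum rules.} Consider
\[
L:=\sum_a\big(3+\tfrac23m_a+6q\big)S_a^+
+\sum_a\big(\tfrac83-\tfrac{16}3m_a+\tfrac89q-\tfrac{10}9k_a\big)S_a^-.
\]
By Proposition \ref{rules},
\[
\int L=dT+\tfrac83-\tfrac{44}9T+\int\big(\tfrac43q^2+\tfrac89qc-\tfrac83q\beta\big).
\]
Using $\int q=1$, $\int c=T$ and $\beta\le18e_3$, we obtain
\begin{equation}\label{step1}
\int(L-T)\ge\int K,\qquad
K:=\tfrac83q-\tfrac{44}9c+\tfrac43q^2+\tfrac89qc-48qe_3.
\end{equation}

\textsl{Step 2: removing the mixed terms.} By (\ref{mk}),
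$L=\sum_a(f_aF_a+g_aG_a)$, where
\[
f_a=1+\tfrac{21}2(1-p_a)^2+\tfrac{41}6t_a,\qquad g_a=30p_a^2+\tfrac{20}3t_a\ge0.
\]
For $a\neq b$ we have
\[
\re\langle v_a|v_b\rangle\le p_ap_b\sqrt{p_bT_a\cdot p_aT_b}
\le\tfrac12p_ap_b(p_bT_a+p_aT_b).
\]
Consequently,
\begin{equation}\label{step2}
L\le\sum_ap_aT_aR_a,\qquad
R_a:=p_a^2f_a+30p_{a+1}^2p_{a-1}^2+\tfrac{10}3\sum_{b\ne a}p_b^2(p_a-p_b)^2.
\end{equation}

\textsl{Step 3: a polynomial identity.} Fix $a$ and write $x=p_a$, $m=3x-1$ and
$t=t_a$. The two other probabilities are $(1-x\pm\sqrt t)/2$, and so
\begin{align*}
R_a={}&x^2+\tfrac{21}2x^2(1-x)^2+\tfrac{41}6x^2t+\tfrac{15}8\big((1-x)^2-t\big)^2\\
&+\tfrac5{12}\big((1-x)m-t\big)^2+\tfrac53(2x-1)^2t.
\end{align*}
Put
\[
N_a:=\tfrac94\big((1-x)^2-t\big)t+\tfrac34(1-x)m^2(2x-1)^2\ge0.
\]
The first term of $N_a$ equals $9p_{a+1}p_{a-1}t_a$, whence
$\sum_ap_aN_a=18qe_3+\frac34Z$. Collecting the powers of $t$, we find
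\begin{equation}\label{sos}
R_a-1+N_a=\frac{(1-x)m^2(72x^2-115x+49)}{24}+\frac{(29x^2-14x+2)\,t}2+\frac{t^2}{24}.
\end{equation}
Both quadratic factors have negative discriminants, so (\ref{sos}) is
non-negative. Since $0\le T_a\le1$, it follows that
$T_a(R_a-1)\le T_a(R_a-1+N_a)\le R_a-1+N_a$. Hence, by (\ref{step2}),
\begin{equation}\label{step3}
M\ge L-\sum_ap_a(R_a-1)-18qe_3-\tfrac34Z.
\end{equation}

\textsl{Step 4: conclusion.} In terms of the elementary symmetric polynomials,
\[
\sum_ap_a(R_a-1)=\tfrac13e_2+4e_2^2-21e_3+18e_2e_3=K-\mu+5J+30qe_3.
\]
Thus (\ref{step3}) reads $M\ge L-K+\mu-5J-48qe_3-\frac34Z$, and the assertion
follows from (\ref{step1}).
\end{proof}

We shall also need an estimate in the opposite direction.

\begin{proposition}\label{slow}
For $n\ge2$ and every pure state $\psi$,
\[
\E(1-M)\ge\theta_n(1-T),\qquad
\theta_n:=\frac{(d-3)(d+3)^3}{(d+9)^2(d^2-1)}\ge1-\frac{12}d.
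\]
\end{proposition}

\begin{proof}
Put $\Delta_a:=p_a^3-F_a\ge0$, so that $1-M=\sum_a\Delta_a/p_a^2$. We have
$3F_a=S_a^++2S_a^-$, $\sum p_a^3=(1+6q+2c)/9$ and
$\sum m_ap_a^3=\frac23(q+c+q^2)$. The rules (a), (c), (d) and (f) now give
\[
\int\sum_a\Delta_a=\frac d9(1-T),\qquad\int\sum_am_a\Delta_a=\frac23(1-T).
\]
Recall that $p_a=(1+m_a)/3$. Removing the term $u=0$, for which $\Delta_0=1-T$, we
obtain
\[
\sum_{u\ne0}\sum_a\Delta_a=\frac{d^2-9}9(1-T),\qquad
\sum_{u\ne0}\sum_ap_a\Delta_a=\frac{(d-3)(d+9)}{27}(1-T).
\]
The first inequality follows from H\"older's inequality
$(\sum\Delta_a)^3\le(\sum\Delta_a/p_a^2)(\sum p_a\Delta_a)^2$, with the sums taken
over $u\neq0$ and $a$. Finally, $(d+3)^3\ge(d-9)(d+9)^2$, and so
$\theta_n\ge(d-3)(d-9)/(d^2-1)\ge1-12/d$.
\end{proof}

\section{Global minima of entropy}\label{Global}

\subsection{The Hermite interpolation}
Let $Q$ be the polynomial of degree less than $2j$ that agrees with $-\ln$,
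together with the first derivative, at $j$ distinct positive points. The
derivatives of $-\ln$ of even order are positive, so the error formula for the
Hermite interpolation \cite[Sec.~2.1.5]{StoBur02} gives $-\ln x\ge Q(x)$ for
$x>0$. Therefore
\begin{equation}\label{hermite}
\eta(x)\ge xQ(x)\qquad(x\ge0).
\end{equation}
The idea of bounding the entropy of measurement in this way comes from
\cite{SloSzy16}. Here we apply it to a single Pauli measurement.

\begin{lemma}\label{simplex}
For every probability distribution $p$ on three points,
\[
\delta\le q\ln3+r\big(\mu-5J-48qe_3-\tfrac34Z\big)-\tfrac1{50}J.
\]
In particular, $\delta\le q\ln3+r\mu$.
\end{lemma}

\begin{proof}
Take the points $\frac13,\frac12,1$. In Newton's form,
\[
Q(x)=Q_2(x)+(x-\tfrac13)^2(x-\tfrac12)\big(c_3+c_4(x-\tfrac12)+c_5(x-\tfrac12)(x-1)\big),
\]
where $\deg Q_2\le2$ and the divided differences are
\[
c_3=432\ln\tfrac32-180,\quad c_4=306+720\ln2-729\ln3,\quad
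c_5=1215\ln3-1152\ln2-540.
\]
The term with $c_5$ contributes $\alpha_3Z$ to $\sum_ap_aQ(p_a)$, where
$\alpha_3:=-c_5/36$. The rest of $xQ(x)$ is
$c_4x^5+(c_3-\frac53c_4)x^4+\cdots$. Since
\[
\textstyle\sum p_a^4=1-4e_2+4e_3+2e_2^2,\qquad
\sum p_a^5=1-5e_2+5e_3+5e_2^2-5e_2e_3,
\]
its contribution is $(2c_3+\frac53c_4)e_2^2-5c_4e_2e_3$ plus an affine function of
$(e_2,e_3)$. Hence
\[
\sum_ap_aQ(p_a)=A(e_2,e_3)+\alpha_1J+\alpha_2qe_3+\alpha_3Z,
\]
where $A$ is affine, $\alpha_1:=-\frac14(2c_3+\frac53c_4)$ and
$\alpha_2:=\frac53c_4$. At the three flat distributions $J$, $qe_3$ and $Z$
vanish, and the left-hand side equals $0$, $\ln2$ and $\ln3$. This determines
$A=\mu\ln2+27e_3\ln3$. As $1-27e_3=q+\frac34\mu$, we have $\ln3-A=q\ln3+r\mu$, and
(\ref{hermite}) gives
\[
\delta\le q\ln3+r\mu-\alpha_1J-\alpha_2qe_3-\alpha_3Z.
\]
It remains to observe that
\begin{align*}
\alpha_1&=\tfrac14(351\ln3-336\ln2-150)=0.6788\ldots>5r+\tfrac1{50}=0.6740\ldots,\\
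\alpha_2&=510+1200\ln2-1215\ln3=6.9626\ldots>48r=6.2789\ldots,\\
\alpha_3&=15+32\ln2-\tfrac{135}4\ln3=0.1025\ldots>\tfrac34r=0.0981\ldots\qedhere
\end{align*}
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
For every $n\ge1$ and every pure state $\psi$ of $n$ qutrits,
\begin{equation}\label{mainineq}
\Ht(\psi,\St)\le W_n-r\,T(\psi).
\end{equation}
The encoded Hesse states are the only pure states that minimize the entropy
(resp.\ maximize the relative entropy) of $\St$, and the maximum of
$\Ht(\cdot,\St)$ is $W_n$.
\end{theorem}

\begin{proof}
We first prove the inequality and then identify the minimizers. Lemma
\ref{simplex} and Proposition \ref{growth} give
\[
\int\delta\le\ln3+r\int(M-T)-\tfrac1{50}\int J.
\]
At $u=0$ we have $\delta=\ln3$, $M=T$ and $J=0$. Removing this term, we get
\begin{equation}\label{onestep}
\E\delta\le\frac{\ln3}{d+1}+r(\E M-T)-\tfrac1{50}\E J.
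\end{equation}
Inequality (\ref{mainineq}) says that $\Ht(\psi,0_n)\le h_n+r(1-T)$. In this form
it is true for $n=0$, where $T=1$ and $h_0=0$. If it holds for $n-1$ qutrits, then
Lemma \ref{chain} and (\ref{onestep}) yield
\begin{equation}\label{induction}
\Ht(\psi,0_n)\le\E\delta+h_{n-1}+r(1-\E M)\le h_n+r(1-T)-\tfrac1{50}\E J.
\end{equation}
This proves (\ref{mainineq}). By (\ref{values}), the value $W_n$ is attained at
the encoded Hesse states.

Conversely, let $\Ht(\psi,0_n)=W_n$. By (\ref{induction}), $T=0$ and $J=0$ for
every $u$. Thus each distribution $p$ is flat, and $(q,c)$ takes only the values
$(1,1)$, $(\frac14,-\frac18)$ and $(0,0)$. Suppose that the first value is taken
at $\nu_1$ points of $V$ and the second at $\nu_2$ points. From $\int q=1$ and
$\int c=0$ we get $\nu_1+\nu_2/4=d$ and $\nu_1=\nu_2/8$, so $\nu_1=3^{n-1}$. The
Pauli operators having $\psi$ as an eigenvector commute, and their labels form a
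subspace of $V$, which therefore has dimension $n-1$. Hence a Clifford unitary
carries $\psi$ to $\phi\otimes0_{n-1}$ for some $\phi\in\mathcal{H}_1$. Since
$T(\phi)=0$, it follows from (\ref{hesse}) that $\phi$ is a Hesse state.
\end{proof}

\subsection{The POVM of encoded Hesse states}

\begin{theorem}\label{dual}
For every $n\ge1$ and every pure state $\psi$ of $n$ qutrits,
\[
\Ht(\psi,\He)\le W_n-\tfrac1{400}\big(1-T(\psi)\big).
\]
The stabilizer states are the only pure states that minimize the entropy of $\He$,
and the maximum of $\Ht(\cdot,\He)$ is $W_n$.
\end{theorem}

\begin{proof}
The second assertion follows from the first one and (\ref{values}), because $T=1$
only for the stabilizer states. We shall show that
\begin{equation}\label{rn}
\Ht(\psi,\varphi_n)\le W_n-r_n(1-T)
\end{equation}
for some constants $r_n>1/400$.

\medskip
\textsl{Case $n=1$.} The outcome probabilities are $(1-\gamma_w)/6$, where, by
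(\ref{weyl}) and (\ref{expand}),
\[
\gamma_w:=\langle\psi|D_wPD_{-w}|\psi\rangle=\int_u\omega^{[u,w]}z_u.
\]
Thus $\Ht(\psi,\varphi)=\ln\frac32-\frac12\int\eta(1-\gamma)$. By (\ref{pure}),
$\gamma_w^2=\int_u\omega^{[u,w]}\bar z_u^2$, and Parseval's identity gives
\[
\int\gamma=\int\gamma^2=1,\qquad\int\gamma^3=T,\qquad\int\gamma^4=\int q^2.
\]
Apply (\ref{hermite}) with the points $1$ and $\frac32$. Here
\[
Q(x)=1-x+\kappa(x-1)^2-\kappa'(x-1)^2(x-\tfrac32),
\]
where $\kappa=2-4\ln\frac32$, and $\kappa'>0$ because the third derivative of
$-\ln$ is negative. Hence
\[
\eta(1-\gamma)\ge\gamma-\gamma^2+\kappa(\gamma^2-\gamma^3)
+\tfrac12\kappa'(\gamma^2+\gamma^3-2\gamma^4).
\]
Since $\int(\gamma^2+\gamma^3-2\gamma^4)=\int(q+c-2q^2)=\frac92\int J\ge0$, we
obtain (\ref{rn}) with $r_1:=\kappa/2>0.189$.

\medskip
\textsl{Case $n\ge2$.} By Lemma \ref{simplex},
\[
\E\delta\le\frac{\ln3}{d+1}+r\,\E\mu=\frac{\ln3}{d+1}+r\varepsilon_n(1-T),\qquad
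\varepsilon_n:=\frac{8d}{3(d^2-1)}.
\]
If (\ref{rn}) holds for $n-1$ with $r_{n-1}\ge0$, then Lemma \ref{chain} and
Proposition \ref{slow} give it for $n$ with any
$r_n\le\theta_nr_{n-1}-r\varepsilon_n$. We have $r<0.131$ and
\[
\theta_2=\tfrac25,\quad\varepsilon_2=\tfrac3{10},\quad
\theta_3=\tfrac{125}{182},\quad\varepsilon_3=\tfrac9{91},
\]
so we may take $r_2:=0.0363$ and $r_3:=0.0119$. For $n\ge4$ put
$r_n:=(1-12\cdot3^{-n})r_{n-1}-r\varepsilon_n$. As
$\sum_{n\ge4}12\cdot3^{-n}=\frac29$ and $\sum_{n\ge4}\varepsilon_n<0.05$, all
these numbers exceed $\frac79\cdot0.0119-0.05\cdot0.131>1/400$.
\end{proof}

\subsection{Lieb's theorem for the odd Weil representation}\label{WeilSec}

For a pure state $\psi\in\mathcal{H}_n^-$, the Wehrl entropy associated with the
Weil coherent states is
\[
S_{Wehrl}(\psi):=\frac{d-1}{2|\mathcal{W}_n|}\sum_{U\in\mathcal{W}_n}
\eta\big(|\langle U\varphi_n|\psi\rangle|^2\big)=\ln\frac{d-1}2-\Ht(\psi,\We),
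\]
see \cite[Sec.~6.4]{SloSzy16}.

\begin{theorem}\label{weil}
For every $n\ge1$ and every pure state $\psi\in\mathcal{H}_n^-$,
\[
S_{Wehrl}(\psi)\ge\Big(n-1-\sum_{k=2}^n\frac1{3^k+1}\Big)\ln3,
\]
with equality if and only if $\psi$ is a Weil coherent state. Equivalently, the
maximum of $\Ht(\cdot,\We)$ is $W_n+\ln(1-3^{-n})$, and among pure states it is
attained exactly at those constituting the POVM.
\end{theorem}

\begin{proof}
A uniformly random stabilizer state can be written as $U|y\rangle$, with
$U\in\mathcal{W}_n$ and $y\in\F_3^n$ uniform and independent. Put
$X:=d\,|\langle\psi|U|y\rangle|^2$. Since $U^*\psi$ is odd, $X=0$ for $y=0$, and
for $y\ne0$
\[
X=\frac d{d-1}X^-,\qquad X^-:=\frac{d-1}2\,|\langle U\varphi^y|\psi\rangle|^2.
\]
In the latter case $U\varphi^y$ is a uniformly random Weil coherent state. As $X$
has mean $1$, so has $X^-$, for every $\psi$. This shows that $\We$ is a POVM, and
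also that
\[
\Ht(\psi,\St)=\ln\frac d{d-1}+\Ht(\psi,\We).
\]
By Theorem \ref{main}, it remains to check that each odd encoded Hesse state
$UD_w\varphi_n$, where $U\in\mathcal{W}_n$, is a Weil coherent state. The vector
$D_w\varphi_n$ is then odd, while $PD_w\varphi_n=-D_{-w}\varphi_n$. Hence
$D_w\varphi_n=D_{-w}\varphi_n$. Applying $D_{-w}$ and using $D_{-2w}=D_w$, we get
$D_w\varphi_n=\varphi_n$, as required.
\end{proof}

\section{Informational power and entropic uncertainty relations}\label{Power}

In each of the three theorems the minimizers constitute a POVM, so their uniform
mixture is maximally mixed. This gives the informational power.

\begin{corollary}
For every $n\ge1$,
\[
W(\St)=W(\He)=W_n,\qquad W(\We)=W_n+\ln(1-3^{-n}).
\]
Maximally informative ensembles are given by the equiprobable encoded Hesse
states, stabilizer states and Weil coherent states, respectively.
\end{corollary}

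Approximate values are listed in Tab.~\ref{table}, together with the relative
entropy $h_n$ of $\St$ at a stabilizer state and the $2$-design bound of
\cite{Arn14} for $\St$ and $\He$.

\begin{table}[h]
\caption{The informational power of the three POVMs (in nats).}
\label{table}
\centering
\begin{tabular}{ccccc}
\hline\noalign{\smallskip}
$n$ & $h_n$ & $W(\St)=W(\He)$ & $\ln\frac{2d}{d+1}$ & $W(\We)$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$1$ & $0.27465$ & $0.40547$ & $0.40547$ & $0$\\
$2$ & $0.38451$ & $0.51533$ & $0.58779$ & $0.39754$\\
$3$ & $0.42375$ & $0.55456$ & $0.65678$ & $0.51682$\\
$4$ & $0.43715$ & $0.56796$ & $0.68088$ & $0.55554$\\
$\infty$ & $0.44391$ & $0.57472$ & $0.69315$ & $0.57472$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

The stabilizer states split into orthonormal bases
$\mathcal{B}_1,\ldots,\mathcal{B}_m$, the common eigenbases of maximal commuting
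families of Pauli operators. The mean entropy of the measurements in these bases
is $\ln d-\Ht(\rho,\St)$. Thus Theorem \ref{main} is an optimal entropic
uncertainty relation.

\begin{corollary}
For every state $\rho$ of $n$ qutrits,
\[
\frac1m\sum_{j=1}^mH(\rho,\mathcal{B}_j)\ge
\ln2+\Big(n-1-\sum_{k=2}^n\frac1{3^k+1}\Big)\ln3.
\]
For pure $\rho$, equality holds exactly for the encoded Hesse states.
\end{corollary}

We can also exchange the roles of states and measurements.

\begin{corollary}
The accessible information of the uniform ensemble of $n$-qutrit stabilizer states
is $W_n$. It is attained by measuring the Hesse SIC-POVM on one qutrit and the
computational basis on the others. A rank-$1$ POVM is optimal if and only if all
its elements are multiples of encoded Hesse states.
\end{corollary}

\begin{proof}
If a POVM $(E_j)$ is applied to this ensemble, then the outcome $j$ has
probability $\tr E_j/d$. Given this outcome, the stabilizer states are distributed
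as the outcomes of $\St$ in the state $E_j/\tr E_j$. So the mutual information is
$\sum_j(\tr E_j/d)\,\Ht(E_j/\tr E_j,\St)$, and Theorem \ref{main} applies.
\end{proof}

In particular, a measurement in a stabilizer basis extracts only $h_n=W_n-r$ nats,
and a non-stabilizer measurement on a single qutrit recovers all the rest.

\begin{remark}
Lemma \ref{chain} holds, with the same proof, for any prime local dimension
$\ell$. As in (\ref{values}), it gives
\[
\Ht(\phi\otimes0_{n-1},0_n)-\Ht(0_n,0_n)=\Ht(\phi,0_1)-\frac{\ln\ell}{\ell+1}
\]
for every pure state $\phi\in\mathbb{C}^\ell$. The average of $\Ht(\phi,0_1)$ over
all $\phi$ is $\ln\ell-\sum_{j=2}^\ell1/j$ \cite[Sec.~9]{SloSzy16}. For $\ell\ge5$
this average exceeds $0.32$, while $\ln\ell/(\ell+1)<0.27$. Hence, for every odd
prime and every $n\geq1$, the stabilizer states fail to minimize the entropy of
their own POVM. We have not determined the minimizers for $\ell\ge5$; already for
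$n=1$ this is the problem of the optimal uncertainty relation for a complete set
of MUBs in dimension $\ell$. The even Weil representation of $\mathrm{Sp}(2n,3)$,
which for $n=1$ gives the tetrahedral POVM, is not covered by our theorems either.
\end{remark}

\end{document}
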